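\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[font=footnotesize]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}}
\newcommand{\LR}{\mathsf{LR}}
\newcommand{\Tet}{\mathsf{T}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Bl}{\mathrm{Bl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\up}{{\uparrow}}
\newcommand{\D}{\mathcal{D}}

\title{Degrees of unsolvability of coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

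\begin{document}

\maketitle

\begin{abstract}
Some win-lose coordination games cannot be solved by any protocol that ignores the names of choices and players. We ask when a convention for one such game, applicable to all copies of it, can be turned into a convention for another. For finite games with a winning outcome, we determine the resulting hierarchy of degrees: they correspond exactly to the finite antichains of nontrivial finite groups under the subquotient order. The hierarchy is dense, has no greatest element and is not a lattice, and its first-order theory is equivalent to true arithmetic. Comparing two games is $\Pi_2^p$-complete. We also prove a dichotomy for conventions that cover all subgames of a game.
\end{abstract}

\section{Introduction}

In a \emph{pure win-lose coordination game} (\WLC{} game), several players choose simultaneously, and then either all of them win or all of them lose. Goranko, Kuusisto and R\"onnholm \cite{GKR} study how such games can be solved without communication. Their strongest method is a \emph{structural convention}, an agreement that may refer to anything except the names of choices and players. They characterise the games that can be solved in this way and call the others \emph{structurally unsolvable}.

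Both of their motivating scenarios are structurally unsolvable:
\begin{itemize}
\item[(A)] two drivers must both keep left or both keep right;
\item[(B)] separated friends must all go to the same one of $m\geq2$ meeting places.
\end{itemize}
A community handles such games by conventions that are not structural. Establishing one takes an agreement or a shared history (Lewis \cite{Lewis}), so it is worth knowing how far an existing convention can be reused. Suppose that a community can settle every problem with the structure of (A). Then it can also settle (B) with four meeting places. With three places, or eight, it may be unable to do so. Structurally unsolvable games thus differ in difficulty, which leads to our question:

\begin{quote}
\emph{When does a convention for one coordination game yield a convention for another, with no further agreement about names? And what hierarchy of unsolvable games results?}
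\end{quote}

We consider finite games with at least one winning profile. We assume that a convention for a game applies to every copy of it, including copies whose choices are abstract objects, such as sets of meeting places. Games whose conventions yield each other are said to have the same \emph{degree}. Our main results are the following.

\begin{enumerate}[label=(\roman*)]
\item The degrees are in order-preserving bijection with the classes of nontrivial finite groups that are upward closed under the subquotient order and have finitely many minimal members (Theorem~\ref{thm:classification}). Every degree contains a two-player game.
\item The degrees form a dense distributive upper semilattice with no greatest element. It is not a lattice, and its first-order theory is many-one equivalent to true arithmetic (Theorems~\ref{thm:order} and~\ref{thm:arithmetic}).
\item Comparing two explicitly given games is $\Pi_2^p$-complete. For every fixed structurally unsolvable game, recognising the games that its conventions solve is coNP-hard (Theorem~\ref{thm:complexity}).
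\item Every game either has a subgame at least as hard as (A), or has all its winnable subgames solved by a convention for one fixed game that is strictly easier than (A) (Theorem~\ref{thm:gap}).
\end{enumerate}

The closest earlier work concerns finite axioms of choice. Tarski showed that choice from pairs yields choice from four-element sets. Mostowski \cite{Mostowski} gave a group-theoretic sufficient condition for such implications, and Gauntt \cite{Gauntt} proved it necessary; see also \cite{Conway,Truss}. In our terms, these results compare the games of type (B) with one another. Our first step, Theorem~\ref{thm:criterion}, adapts their method to arbitrary \WLC{} games. The games of type (B) occupy only a small part of the hierarchy in (i). Group actions without fixed points also govern part of a different order, arising from constraint satisfaction \cite{MS}. The proof of (iv) builds on the theory of lopsided sets \cite{Lawrence,BCDK}.

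Within game theory, symmetry constraints on strategies go back to Crawford and Haller \cite{CH}. Symmetries of \WLC{} games can be overcome by enriching their representation \cite{GKR2} or by repeated play \cite{KR}. Related questions appear in zero-shot coordination \cite{TDOF} and in the computation of game symmetries \cite{TZOSC}. To our knowledge, reductions between conventions have not been studied in this literature.

\section{Coordination games and conventions}

\subsection{The setting}

As in \cite{GKR}, a \textbf{\WLC{} game} is a structure $G=(A,C_1,\dots,C_n,W_G)$. The finite set $A$ of choices is partitioned into nonempty sets $C_i$, one for each player, and $W_G\subseteq C_1\times\dots\times C_n$ is the set of winning profiles. Except in Section~\ref{sec:subgames}, we always assume $W_G\neq\emptyset$. The \textbf{winning extension} of a choice is the set of tuples of the other players' choices with which it wins. A choice is \textbf{losing} if this set is empty.

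We identify a profile with the set of its choices and disregard the order of the players. An isomorphism, or \textbf{renaming}, is then a bijection of choices that preserves the partition and the winning profiles. It may permute the players. These are the full renamings of \cite{GKR}. The renamings of $G$ onto itself form a group $\Aut(G)$.

\begin{definition}
A \textbf{box} is a subset of $A$ that meets every $C_i$. It is \textbf{winning} if all profiles contained in it are winning. A group of renamings \textbf{fixes} a box if each of its elements maps the box onto itself.
\end{definition}

A protocol solves $G$ precisely when the choices that it permits form a winning box. By \cite[Section~5]{GKR}, the game $G$ is structurally solvable if and only if $\Aut(G)$ fixes some winning box.

We write $\Reg_m$ for the two-player game with $m$ pairwise disjoint winning profiles and no other choices. This is scenario (B) for two friends, denoted $G(m(1\times1))$ in \cite{GKR}. Scenario (A) is the \textbf{left-right game} $\LR=\Reg_2$.

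\subsection{Reusing a convention}

\begin{example}\label{ex:tarski}
Two friends have four meeting places and a convention for every copy of $\LR$. Each of them applies the convention to the six pairs of places and counts how often each place is selected. The four scores cannot be equal, since their sum is six. If one place has the highest score, they go there. If two places do, they go to the one that the convention selects from this pair. If three places do, they go to the fourth. This is Tarski's argument. It works whatever the convention is, and it never refers to the name of a place.
\end{example}

To define such arguments in general, fix a countably infinite set of \textbf{names}. An \textbf{object} is a name or, recursively, a finite set of objects. Tuples and finite functions are coded as objects in the usual way. An object is \textbf{pure} if no name occurs in it. A \textbf{copy} of a game is an isomorphic game whose choices are objects. Permutations of the names act on objects, and hence on copies.

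\begin{definition}
Let $\mathcal H$ be a finite set of games. A \textbf{convention} for $\mathcal H$ is a function $\kappa$ that assigns a winning box $\kappa(X)$ to every copy $X$ of every member of $\mathcal H$. For a permutation $\pi$ of the names, the convention $\pi\kappa$ is given by $(\pi\kappa)(\pi X)=\pi(\kappa(X))$.

A game $G$ \textbf{reduces} to $\mathcal H$, written $G\leq\mathcal H$, if there is a map $\Phi$ from conventions for $\mathcal H$ to conventions for $\{G\}$ such that
\[
\Phi(\pi\kappa)=\pi\Phi(\kappa)\qquad\text{for all $\pi$ and $\kappa$.}
\]
We write $G\leq H$ for $G\leq\{H\}$.
\end{definition}

A convention may depend on names in any way, but a reduction has no preferences of its own about them. Reductions compose, so $\leq$ is a preorder on games. Its equivalence classes are the \textbf{degrees}, and $\D$ denotes their partial order.

\section{Comparing games by their symmetries}

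\subsection{Obstructions}

From now on, all groups are finite. A group $\Gamma$ \textbf{involves} a group $S$ if $S$ is isomorphic to a quotient of a subgroup of $\Gamma$. This is a partial order on isomorphism types. We write $\up S$ for the class of groups that involve $S$. For instance, if $p$ is prime, then $\up\Z_p$ consists of the groups of order divisible by $p$.

\begin{definition}
An \textbf{obstruction} of $G$ is a subgroup of $\Aut(G)$ that fixes no winning box. A group \textbf{blocks} $G$ if it involves an obstruction of $G$. The class of groups that block $G$ is denoted by $\Bl(G)$.
\end{definition}

Thus $\Gamma$ fails to block $G$ exactly when every action of every subgroup of $\Gamma$ on $G$ by renamings fixes a winning box. The trivial group blocks no game, and $\Bl(G)=\emptyset$ if and only if $G$ is structurally solvable.

\begin{theorem}\label{thm:criterion}
$G\leq\mathcal H$ if and only if $\Bl(G)\subseteq\bigcup_{H\in\mathcal H}\Bl(H)$.
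\end{theorem}

\begin{proof}
Suppose that the inclusion fails. Then some obstruction $\Gamma$ of $G$ blocks no member of $\mathcal H$. Take a copy $X$ of $G$ whose choices are names, and let $\Gamma$ act on these names while fixing all others. From each $\Gamma$-orbit of copies of members of $\mathcal H$, pick a representative $Y$. The stabiliser of $Y$ acts on $Y$ by renamings, so it fixes a winning box $B_Y$. Hence $\kappa(\gamma Y)=\gamma B_Y$ defines a convention with $\gamma\kappa=\kappa$ for all $\gamma\in\Gamma$. If $\Phi$ were a reduction, then $\Gamma$ would fix the winning box $\Phi(\kappa)(X)$, a contradiction.

Now suppose that the inclusion holds. We may assume that the choices of $G$ and of the members of $\mathcal H$ are pure. Let a convention $\kappa$ and a copy $X$ of $G$ be given. A \emph{test} is a triple $\tau=(\Delta,H,\rho)$, where $\Delta\leq\Aut(G)$, $H\in\mathcal H$, and $\rho:\Delta\to\Aut(H)$ is a homomorphism. For a test $\tau$, a renaming $\omega:G\to X$ and a choice $h$ of $H$, form the object
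\[
e_\omega(h)=\{(\omega\delta,\rho(\delta)^{-1}h)\mid\delta\in\Delta\}.
\]
The map $e_\omega$ is injective, so it carries $H$ onto a copy $Y$ of $H$. Let $b_\tau(\omega)=e_\omega^{-1}(\kappa(Y))$, which is a winning box of $H$. For $\delta\in\Delta$ we have $e_{\omega\delta}=e_\omega\circ\rho(\delta)$. Hence $\omega\delta$ gives the same copy $Y$, and
\begin{equation}\label{eq:twist}
b_\tau(\omega\delta)=\rho(\delta)^{-1}b_\tau(\omega).
\end{equation}

The \emph{table} of $\omega$ is the function $(\tau,\gamma)\mapsto b_\tau(\omega\gamma)$, where $\tau$ ranges over tests and $\gamma$ over $\Aut(G)$. Fix in advance a linear order on the finitely many possible tables, and another on the boxes of $G$. Choose $\omega$ with the least table $t$. The table of $\omega\gamma_0$ is $(\tau,\gamma)\mapsto t(\tau,\gamma_0\gamma)$. Thus the renamings with table $t$ form a coset $\omega\Gamma$, where the subgroup $\Gamma\leq\Aut(G)$ depends only on $t$.

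If $\tau$ is a test with $\Delta\leq\Gamma$, then $b_\tau(\omega\delta)=b_\tau(\omega)$ for all $\delta\in\Delta$. By \eqref{eq:twist}, $\rho(\Delta)$ fixes $b_\tau(\omega)$. So $\Gamma$ blocks no member of $\mathcal H$, and therefore it fixes a winning box of $G$. Let $B$ be the first such box, and put $\Phi(\kappa)(X)=\omega(B)$. This does not depend on which member of $\omega\Gamma$ was chosen. Finally, for a permutation $\pi$ of the names, the table of $\pi\omega$ under $\pi\kappa$ equals that of $\omega$ under $\kappa$. Hence $\Phi$ is a reduction.
\end{proof}

\begin{remark}
The reduction just constructed is an algorithm. It consults $\kappa$ on finitely many copies, all built from the choices of $X$. Adding these requirements to the definition of a reduction would therefore not change $\D$.
\end{remark}

\subsection{Some simple games}

\begin{example}\label{ex:regrouping}
The winning boxes of $\Reg_m$ are its $m$ winning profiles, and these can be permuted arbitrarily. So $\Gamma$ blocks $\Reg_m$ if and only if some subgroup of $\Gamma$ acts on $m$ points without a common fixed point. For these games, Theorem~\ref{thm:criterion} is the condition of Mostowski and Gauntt. In particular,
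\[
\Bl(\LR)=\Bl(\Reg_4)=\up\Z_2,\qquad \Bl(\Reg_3)=\up\Z_3,\qquad \Bl(\Reg_6)=\up\Z_2\cup\up\Z_3.
\]
A game reduces to $\LR$ exactly when it has no obstruction of odd order. For $\Reg_m$, this says that $m$ is not a sum of odd numbers greater than one, that is, $m\in\{1,2,4\}$.
\end{example}

\begin{example}
Let $G(O_k)$, with $k\geq3$, be the two-player game whose game graph is a $2k$-cycle \cite{GKR}. Its winning boxes are the paths with one or two edges. Every reflection fixes such a box, and no nontrivial rotation does. Hence $\Bl(G(O_k))$ is the union of the classes $\up\Z_p$ over the primes $p$ dividing $2k$. Thus $G(O_k)\leq\LR$ exactly when $k$ is a power of two.
\end{example}

Although $\LR$ looks like the simplest structurally unsolvable game, it is not the easiest.

\begin{example}\label{ex:tetrahedron}
In the \textbf{tetrahedron game} $\Tet$, one player picks a vertex of a tetrahedron and the other picks an edge. They win if the two are incident. The renamings are the permutations of the four vertices. Every winning box is a star in the game graph, so a subgroup is an obstruction exactly when it fixes no vertex and no edge. This means that it is transitive on the vertices, and then its order is divisible by four. Conversely, any group of order divisible by four has a subgroup of order four, which can act transitively on four points. Hence
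\[
\Bl(\Tet)=\{\Gamma\mid 4\text{ divides }|\Gamma|\}.
\]
So $\Tet$ is structurally unsolvable and $\Tet\leq\LR$, but $\LR\not\leq\Tet$. See Figure~\ref{fig:degrees}.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.62,choice/.style={draw,circle,fill=black,inner sep=2pt}]
\node at (-1.3,4.6) {$\Tet:$};
\foreach \i in {1,...,4} {\node[choice] (v\i) at (0,\i) {};}
\foreach \y/\s/\t in {0/1/2,1/1/3,2/2/3,3/1/4,4/2/4,5/3/4}
 {\node[choice] (e\y) at (3,\y) {}; \draw[thick] (v\s)--(e\y)--(v\t);}
\end{tikzpicture}
\hspace{1.6cm}
\begin{tikzpicture}[place/.style={draw,rounded corners,font=\footnotesize}]
\node[place] (z) at (0,0) {structurally solvable};
\node[place] (t) at (-1.5,1) {$\Tet$};
\node[place] (l) at (-1.5,2) {$\LR,\ \Reg_4,\ G(O_4)$};
\node[place] (r) at (1.5,1.5) {$\Reg_3$};
\node[place] (s) at (0,3) {$\Reg_6,\ G(O_3)$};
\draw[thick] (z)--(t)--(l)--(s) (z)--(r)--(s);
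\end{tikzpicture}
\caption{The tetrahedron game, and five degrees. Harder games are drawn higher.}
\label{fig:degrees}
\end{figure}

\subsection{How much can one convention solve?}

The left-right convention solves almost all structurally unsolvable two-player games. Solving all of them up to a given size requires an exponentially large game.

\begin{proposition}
Among the structurally unsolvable two-player games on two fixed $m$-element choice sets, the proportion that do not reduce to $\LR$ is at most $2^{-5m^2/54+O(m\log m)}$.
\end{proposition}

\begin{proof}
Every loopless graph on $m$ vertices with at least one edge gives a game in which the players must pick adjacent vertices. Exchanging the players fixes no winning box. So there are at least $2^{\binom m2}-1$ structurally unsolvable games.

Suppose that $G$ has an obstruction $\Gamma$ of odd order. Then $\Gamma$ preserves both players. It fixes no non-losing choice, since such a choice and its winning extension would form a fixed winning box. All orbits of non-losing choices therefore have at least three elements. By the orbit-counting lemma, some $\gamma\in\Gamma$ fixes proportions $\alpha$ and $\beta$ of the two players' non-losing choices, with $\alpha+\beta\leq2/3$. Then $\alpha\beta\leq1/9$. On pairs of non-losing choices, $\gamma$ has at most
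\[
\Bigl(\alpha\beta+\frac{1-\alpha\beta}{3}\Bigr)m^2\leq\frac{11}{27}m^2
\]
cycles, and $W_G$ is a union of these cycles. Choosing the non-losing choices, $\gamma$ and the union leaves at most $4^m(m!)^2\,2^{11m^2/27}$ possibilities for $G$.
\end{proof}

\begin{proposition}\label{prop:primorial}
Let $m\geq2$, and let $P$ be the product of the primes up to $m$. Every two-player game with at most $m$ choices per player reduces to $\Reg_P$. If all these games reduce to $H$, then $P$ divides $|W_H|$.
\end{proposition}

\begin{proof}
An obstruction of such a game has an element of prime order $p\leq m$, and $\Z_p$ blocks $\Reg_P$. Conversely, if $\Reg_p\leq H$, then $H$ has an obstruction of order $p$. It fixes no winning profile, so $p$ divides $|W_H|$.
\end{proof}

\section{The hierarchy of degrees}

\subsection{Games with prescribed obstructions}

We next show that the obstructions of a game can be chosen freely. The construction follows Frucht's representation of groups by graphs \cite{Frucht}, with care that the auxiliary vertices create no new fixed boxes. We state it in the form needed in Section~\ref{sec:complexity}. For $\Gamma=\Gamma_1\times\dots\times\Gamma_k$ and $\Delta\leq\Gamma$, let $\Gamma_I=\prod_{i\in I}\Gamma_i$, and let $\Delta_I$ and $\Delta_i$ be the projections of $\Delta$ to $\Gamma_I$ and $\Gamma_i$.

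\begin{lemma}\label{lem:construction}
Let $\Gamma_1,\dots,\Gamma_k$, with $k\geq1$, be groups given by multiplication tables. Let a list of pairs $(I,\Lambda)$ be given, with $1\leq|I|\leq3$ and $\Lambda\leq\Gamma_I$. In polynomial time one can construct a game $G$ with $\Aut(G)\cong\Gamma$ whose obstructions are exactly the subgroups $\Delta\leq\Gamma$ such that
\begin{enumerate}[label=(\alph*)]
\item every $\Delta_i$ is nontrivial, and
\item for no listed pair $(I,\Lambda)$ is $\Delta_I$ contained in a conjugate of $\Lambda$.
\end{enumerate}
The game can be taken to have two players, who are exchanged by no renaming. Alternatively, it can be taken to have two choices per player, with every nontrivial renaming moving some player.
\end{lemma}

\begin{proof}
We first build a directed graph with coloured arcs, whose vertices we call \emph{points}. Take the disjoint union of the sets $\Gamma_i$ and, for each listed pair, a new copy of $\Gamma_I$ and of the coset space $\Gamma_I/\Lambda$. Give a separate colour to each of the following relations:
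\begin{itemize}
\item the identity relation on each of these sets;
\item $\{(x,xg)\mid x\in\Gamma_i\}$, for each $i$ and each $g\in\Gamma_i$;
\item the natural maps from each copy of $\Gamma_I$ to its coset space and to the $\Gamma_i$ with $i\in I$.
\end{itemize}
A colour-preserving automorphism acts on each $\Gamma_i$ by a left multiplication, and these multiplications determine it. So the automorphism group is $\Gamma$. A subgroup fixes no point exactly when it satisfies (a) and (b).

Number the colours $1,2,\dots$, and form an undirected graph $Y$ as follows. Attach pendant paths of lengths $1,2,3,4$ to each point. Replace each arc $(u,v)$ of colour $j$ by a path of length six from $u$ to $v$ (a cycle if $u=v$), and attach a pendant path of length $j$ to the vertex that follows $u$. The points are the vertices of degree at least four, and the arcs, their directions and their colours can be recovered from $Y$. An automorphism of $Y$ is determined by its action on points, so $\Aut(Y)\cong\Gamma$. The graph $Y$ has no $4$-cycle. It is bipartite with all points on one side, so its automorphisms preserve both sides. For a subgroup of $\Gamma$, fixing some point, fixing some vertex and fixing some edge are equivalent.

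For the first version, take $Y$ as the game graph. As there is no $4$-cycle, a winning box has a single vertex on one of its sides. So a fixed winning box gives a fixed vertex. Conversely, a fixed edge is a fixed winning box.

For the second version, let the vertices of $Y$ be the players, each choosing $0$ or $1$. They win if the players who choose $1$ are exactly the two ends of an edge. Every vertex of $Y$ lies on fewer than half of the edges. Hence the choices $1$ are exactly those that occur in fewer than half of the winning profiles, and the renamings are exactly the maps induced by $\Aut(Y)$. No two winning profiles differ for only one player. The winning boxes are therefore single profiles, and they correspond to the edges of $Y$.
\end{proof}

Call a class of groups \textbf{finitely based} if it equals $\up S_1\cup\dots\cup\up S_r$ for some nontrivial groups $S_1,\dots,S_r$, where $r\geq0$. Such a class is determined by the finite antichain of its minimal members.

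\begin{theorem}\label{thm:classification}
The map $G\mapsto\Bl(G)$ induces an isomorphism from $\D$ onto the finitely based classes of groups, ordered by inclusion. Every degree contains games of both kinds described in Lemma~\ref{lem:construction}.
\end{theorem}

\begin{proof}
Each $\Bl(G)$ is finitely based, and the induced map is an order embedding by Theorem~\ref{thm:criterion}. Given $S_1,\dots,S_r$, apply Lemma~\ref{lem:construction} to the single factor $\Gamma_1=S_1\times\dots\times S_r$, listing all subgroups that involve none of the $S_j$. This list is closed under subgroups and conjugation. The obstructions are thus the subgroups that involve some $S_j$, and each $S_j$ is among them. Hence $\Bl(G)=\up S_1\cup\dots\cup\up S_r$.
\end{proof}

In particular, the two sources of failure distinguished in \cite{GKR}, symmetries between choices and symmetries between players, produce the same degrees.

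\subsection{Properties of the hierarchy}

We now identify degrees with finitely based classes. The least degree $\mathbf0=\emptyset$ is that of the structurally solvable games. The join of two degrees is their union, and by Theorem~\ref{thm:criterion} it corresponds to having both conventions.

\begin{theorem}\label{thm:order}
The upper semilattice $\D$ has the following properties.
\begin{enumerate}[label=(\arabic*)]
\item It has no greatest element.
\item It is distributive: if $\mathbf a\leq\mathbf b\vee\mathbf c$, then $\mathbf a=\mathbf b'\vee\mathbf c'$ for some $\mathbf b'\leq\mathbf b$ and $\mathbf c'\leq\mathbf c$.
\item Any two nonzero degrees have a nonzero lower bound.
\item It is dense. In particular, there is no minimal nonzero degree.
\item Below every nonzero degree there are two degrees with no greatest lower bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Proposition~\ref{prop:primorial}. For (2), divide the minimal members of $\mathbf a$ between $\mathbf b$ and $\mathbf c$. For (3), note that $\up(S\times S')\subseteq\up S\cap\up S'$.

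For (4), let $\mathbf a<\mathbf b$ and $S\in\mathbf b\setminus\mathbf a$. Choose a prime $p$ that divides neither $|S|$ nor the order of any minimal member of $\mathbf a$. A group of order prime to $p$ that is involved in $S\times\Z_p$ is involved in $S$. Hence $S\times\Z_p\notin\mathbf a$. The degree $\mathbf a\cup\up(S\times\Z_p)$ does not contain $S$, so it lies strictly between $\mathbf a$ and $\mathbf b$.

For (5), let $S$ belong to the given degree, and choose distinct primes $p,q\geq7$ that do not divide $|S|$. Suppose that $\up(S\times\Z_p)$ and $\up(S\times\Z_q)$ have a greatest lower bound. It must be their intersection, since $\up\Gamma$ is a lower bound for every $\Gamma$ in the intersection. So the intersection is finitely based.

By Dirichlet's theorem, there are infinitely many primes $r$ with $r\equiv1\pmod p$ and $r\equiv-1\pmod q$. The simple group $L_r=\mathrm{PSL}_2(r)$ has order divisible by $pq$. By Dickson's classification \cite[II.8.27]{Huppert}, the order of each of its proper subgroups divides $r(r-1)$, $r+1$ or $120$, and so is not divisible by $pq$.

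Each $S\times L_r$ belongs to the intersection, so it involves a minimal member $\Delta/N$ of it, where $N\trianglelefteq\Delta\leq S\times L_r$. As $pq$ divides $|\Delta/N|$, the group $\Delta$ projects onto $L_r$. The projection of $N$ is then normal in $L_r$. If it were all of $L_r$, then $\Delta/N$ would be a quotient of $\Delta\cap S$, whose order is prime to $p$. So the projection is trivial, and $|\Delta/N|\geq|L_r|$. The minimal members thus have unbounded orders, a contradiction.
\end{proof}

The computably enumerable Turing degrees are also dense and fail to be a lattice, and their theory is equivalent to true arithmetic (see \cite{NSS}). The last property holds here too.

\begin{theorem}\label{thm:arithmetic}
The first-order theories of $(\D,\leq)$ and $(\mathbb N,+,\times)$ are many-one equivalent.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion}, the relation $G\leq H$ is decidable, so $\D$ can be interpreted in arithmetic. We give an interpretation without parameters in the other direction.

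Call a nonzero degree \emph{irreducible} if it is not the join of two smaller degrees. These are the degrees $\up S$. The maximal irreducible degrees are the $\up\Z_p$ with $p$ prime, and we identify them with the primes. Note that $\up S\leq\up\Z_p$ if and only if $p$ divides $|S|$. The \emph{components} of a degree $\mathbf a$ are the maximal irreducible degrees below it. They are the $\up S$ with $S$ minimal in $\mathbf a$. All these notions are first-order definable.

Each degree $\mathbf a$ codes a finite set of primes, namely those below $\mathbf a$, and every finite set has such a code. It also codes a finite graph on the primes, in which distinct $p$ and $q$ are adjacent if some component of $\mathbf a$ lies below both. Every finite set $E$ of edges has a code, namely $\bigcup_{\{p,q\}\in E}\up\Z_{pq}$. We can therefore quantify over finite sets and finite graphs on an infinite set.

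Represent a natural number by any set of that size. Two sets have the same size if and only if each has a perfect matching with some third set disjoint from both. Addition is given by disjoint union. For pairwise disjoint $X,Y,Z$, we have $|Z|=|X||Y|$ if and only if there is a graph in which each member of $Z$ has exactly one neighbour in $X$ and one in $Y$, and each pair in $X\times Y$ arises in this way exactly once.
\end{proof}

\section{Deciding whether a convention suffices}\label{sec:complexity}

In this section, games are given by listing their choices and winning profiles. Given generators of $\Gamma\leq\Aut(G)$, one can test in polynomial time whether $\Gamma$ is an obstruction. For each winning profile, form the union of the orbits of its choices, and check by counting whether this box is winning. Generators of $\Aut(G)$ can be found with an oracle for graph isomorphism \cite{Mathon}, so structural solvability is no harder than graph isomorphism. In contrast, every nonzero degree gives a coNP-hard problem.

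\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item Deciding whether $G\leq H$, with both games as input, is $\Pi_2^p$-complete.
\item For every fixed structurally unsolvable $H$, deciding whether $G\leq H$ is coNP-hard. For $H=\LR$ it is coNP-complete.
\end{enumerate}
The lower bounds hold already for two-player inputs.
\end{theorem}

\begin{proof}
Permutation groups have generating sets of polynomial size, and their orders and membership can be computed in polynomial time \cite{FHL}. By Theorem~\ref{thm:criterion}, $G\leq H$ says the following: for every obstruction $\Gamma$ of $G$, there is a subgroup of $\Gamma\times\Aut(H)$ whose first projection is injective and whose second projection is an obstruction of $H$. Injectivity is checked by comparing orders, so this is a $\Pi_2^p$ condition. Also, $G\not\leq\LR$ is witnessed by an obstruction of odd order. This proves the upper bounds.

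Both lower bounds use the same scheme. Given a 3-CNF formula $\varphi$, we choose a factor $\Gamma_v$ for each variable $v$. For each of its two literals, we specify the subgroups of $\Gamma_v$ that \emph{support} it, by a condition preserved under conjugation and under passing to larger subgroups. A subgroup of a product supports the literals that its projections support. For each clause, with variable set $I$, we list all subgroups of $\Gamma_I$ that support none of its literals. In both cases below, the number of these subgroups is bounded independently of $\varphi$. Lemma~\ref{lem:construction} then gives a game $G_\varphi$. Its obstructions are the subgroups that have a nontrivial projection to every factor and support a literal of every clause.

(1) We reduce from the $\Pi_2^p$-complete problem of deciding $\forall\vec x\,\exists\vec y\,\varphi$. Assign distinct odd primes $p_i,q_i$ of polynomial magnitude to the variables $x_i$, and put $\Gamma_{x_i}=\Z_{p_iq_i}$. A subgroup supports $x_i$ if $p_i$ divides its order, and $\neg x_i$ if $q_i$ does. Put $\Gamma_{y_j}=\Z_2\times\Z_2$. A subgroup supports $y_j$ if it contains $(1,0)$, and $\neg y_j$ if it contains $(0,1)$. Let $H=G_\varphi$.

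Obtain $G$ from Lemma~\ref{lem:construction} using the factors $\Gamma_{x_i}$, one further factor $\Z_2$, and the empty list. Its minimal obstructions are cyclic groups $Z_\alpha$, one for each assignment $\alpha$ to $\vec x$. The order of $Z_\alpha$ is $2\prod_i r_i$, where $r_i=p_i$ if $x_i$ is true and $r_i=q_i$ otherwise.

Now $Z_\alpha$ blocks $H$ if and only if $H$ has a cyclic obstruction whose order divides $|Z_\alpha|$. Such an obstruction supports only those literals over $\vec x$ that are true under $\alpha$. Being cyclic, it does not support both $y_j$ and $\neg y_j$. So $\alpha$ extends to an assignment satisfying $\varphi$. Conversely, given such an extension, take an element whose $x_i$-coordinate has order $r_i$ and whose $y_j$-coordinate is $(1,0)$ or $(0,1)$ according to the value of $y_j$. It generates an obstruction of the required kind. Hence $G\leq H$ if and only if $\forall\vec x\,\exists\vec y\,\varphi$ holds.

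(2) Choose primes $p,q$ with $|\Aut(H)|<p$ and $p+3\leq q<2p$; they exist by the prime number theorem. The alternating group $\Alt(q)$ contains a copy of the obstruction $\Aut(H)$, so it blocks $H$. No group of order $p^aq^b$ blocks $H$. We use Jordan's theorem \cite[Theorem~13.9]{Wielandt}: a primitive group of degree $q$ that contains a cycle of prime length at most $q-3$ contains $\Alt(q)$. A subgroup of $\Alt(q)$ of order divisible by $pq$ contains a $q$-cycle, so it is primitive. It also contains a $p$-cycle, since $q<2p$. It is therefore all of $\Alt(q)$.

Put $\Gamma_v=\Alt(q)$ for every variable $v$. A subgroup supports $v$ if $p$ divides its order, and $\neg v$ if $q$ does. A satisfying assignment gives an obstruction of $G_\varphi$ that is a product of groups of order $p$ or $q$, and this obstruction does not block $H$. Conversely, an obstruction that does not block $H$ projects onto no factor. It thus supports no two complementary literals, and $\varphi$ is satisfiable. Hence $G_\varphi\leq H$ if and only if $\varphi$ is unsatisfiable.
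\end{proof}

\section{Conventions for all subgames of a game}\label{sec:subgames}

Choices may become unavailable, as when a meeting place is closed. The players then need conventions for all \textbf{subgames}, that is, for all restrictions of the game to boxes. Although $\D$ is dense, we show that the degree of this task never lies strictly between those of $\Tet$ and $\LR$. In this section we allow one-player games and empty winning relations. A game is \textbf{winnable} if it has a winning profile.

\begin{definition}
A \textbf{mirror game} is a game with at most two choices per player whose winning relation is neither empty nor universal, and is preserved when all players with two choices switch simultaneously. A game is \textbf{mirror-free} if none of its subgames, including itself, is a mirror game.
\end{definition}

The simultaneous switch fixes only the box of all choices, which is not winning. So $\Z_2$ blocks every mirror game, and $\LR$ reduces to it.

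Suppose that every player has at most two choices, and regard the winning relation as a set $L\subseteq\{0,1\}^k$. Being mirror-free is then Lawrence's characterisation of \emph{lopsided} sets. Say that $L$ \emph{shatters} a set $J$ of coordinates if its projection to $\{0,1\}^J$ is onto. We use three known properties of a lopsided set $L$ \cite{Lawrence,BCDK}:
\begin{enumerate}[label=(L\arabic*)]
\item if $L$ shatters $J$, then it contains a subcube whose free coordinates are $J$;
\item $L$ shatters exactly $|L|$ sets;
\item $\{\sigma\mid(0,\sigma)\in L\text{ and }(1,\sigma)\in L\}$ is lopsided.
\end{enumerate}
The next two lemmas extend familiar facts about lopsided sets to larger choice sets; compare \cite{CM}. To \textbf{merge} two choices of a player is to replace them by one choice whose winning extension is the intersection of theirs.

\begin{lemma}\label{lem:merge}
Merging two choices $c,c'$ in a mirror-free game gives a mirror-free game. If neither $c$ nor $c'$ is losing, then the new choice is not losing.
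\end{lemma}

\begin{proof}
Suppose that the new game has a mirror subgame $M$. It must contain the new choice. By (L3), it must also contain a second choice $d$ of the same player. The other players' choices in $M$ form a cube. Let $X,X',D$ be the winning extensions of $c,c',d$ within this cube, and let $-D$ be the antipodal image of $D$. Since $M$ is a mirror game, $X\cap X'=-D$.

Every set $J$ shattered by $D$ is shattered by $X\supseteq-D$. So the lopsided set $(\{c\}\times X)\cup(\{d\}\times D)$ shatters $J$ together with the first coordinate. By (L1), $X\cap D$ shatters $J$. Both $D$ and $X\cap D$ are lopsided, so (L2) gives $|X\cap D|\geq|D|$, that is, $D\subseteq X$. Likewise $D\subseteq X'$. Hence $D\subseteq-D$, and so $D=-D$. Being lopsided, $D$ is then empty or the whole cube. The winning relation of $M$ is thus empty or universal, a contradiction.

For the second claim, take winning profiles $\sigma\ni c$ and $\sigma'\ni c'$ that differ for as few players as possible. They are the only winning profiles in the box $\sigma\cup\sigma'$. This subgame is a mirror game unless they differ only in $c$ and $c'$.
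\end{proof}

For a box $B$ of an $n$-player game, let $\dim B=|B|-n$. Define the \textbf{Euler characteristic}
\[
\chi(G)=\sum_{B\text{ a winning box}}(-1)^{\dim B}.
\]
Note that the sum of $(-1)^{\dim B}$ over \emph{all} boxes $B$ inside a given box is $1$.

\begin{lemma}\label{lem:euler}
A winnable mirror-free game has $\chi=1$. A game that is not mirror-free has a winnable subgame with $\chi\in\{0,2\}$.
\end{lemma}

\begin{proof}
We prove the first claim by induction on the number of players. It is clear for one player. Otherwise, let $B_1$ be a nonempty set of non-losing choices of player 1. By repeated use of Lemma~\ref{lem:merge}, the intersection of their winning extensions defines a winnable mirror-free game of the other players. The winning boxes $B$ with $B\cap C_1=B_1$ therefore contribute $(-1)^{|B_1|-1}$ in total. Summing over $B_1$ gives $1$.

For the second claim, it suffices to consider a mirror game $M$ whose proper subgames are mirror-free. We use induction on the number of players with two choices. Take one such player. By symmetry, neither of her choices is losing. If $M'$ results from merging them, then the first claim gives $\chi(M)=2-\chi(M')$. If $M'$ is not winnable, then $\chi(M')=0$. Otherwise $M'$ is a mirror game, and its proper subgames are mirror-free by Lemma~\ref{lem:merge}. So $\chi(M')\in\{0,2\}$ by induction.
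\end{proof}

We can now prove a fixed-box theorem. To avoid confusion with solvable games, we use the word \emph{soluble} for groups.

\begin{theorem}\label{thm:fixedbox}
Every soluble group of renamings of a winnable mirror-free game fixes a winning box.
\end{theorem}

\begin{proof}
For a group $\Gamma$ acting on $G$ by renamings, define a game $G/\Gamma$ as follows. Its players are the orbits of players, and its choices are the orbits of choices. Taking unions identifies the boxes of $G/\Gamma$ with the boxes of $G$ fixed by $\Gamma$. Call a box of $G/\Gamma$ \emph{good} if its union is winning in $G$. The winning profiles of $G/\Gamma$ are, by definition, its good profiles. Every good box is then winning. We prove the following stronger statement.
\begin{enumerate}
\item[$(\star)$] If $G$ is winnable and mirror-free and $\Gamma$ is soluble, then $G/\Gamma$ is winnable and mirror-free, and all its winning boxes are good.
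\end{enumerate}

First let $|\Gamma|=p$ be prime. Let $U$ be a box of $G/\Gamma$ whose union contains a winning profile of $G$. The subgame of $G$ on this union has $\chi=1$. Its winning boxes that are not fixed come in orbits of size $p$. The dimension of a fixed box in $G$ and its dimension in $G/\Gamma$ differ by a multiple of $p-1$, so the two signs agree modulo $p$. Therefore
\begin{equation}\label{eq:modp}
\sum_{B\subseteq U,\ B\text{ good}}(-1)^{\dim B}\equiv1\pmod p.
\end{equation}
Taking $U$ to be the largest box shows that $G/\Gamma$ is winnable. Next, suppose that some winning box of $G/\Gamma$ is not good, and let $U$ be a minimal one. All boxes properly contained in $U$ are good. The sum in \eqref{eq:modp} is then $1-(-1)^{\dim U}$, which is impossible. So the good boxes are exactly the winning ones. Now \eqref{eq:modp} says that every winnable subgame of $G/\Gamma$ has $\chi\equiv1\pmod p$. By Lemma~\ref{lem:euler}, $G/\Gamma$ is mirror-free.

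The general case follows by induction on $|\Gamma|$, the trivial group being immediate. A nontrivial soluble group $\Gamma$ has a normal subgroup $N$ of prime index, and $(\star)$ holds for $N$. The group $\Gamma/N$ acts on $G/N$. The winning boxes of $G/N$ are exactly the winning boxes of $G$ fixed by $N$, so $(G/N)/(\Gamma/N)$ is $G/\Gamma$, with the same good boxes. The prime case, applied to $G/N$, gives $(\star)$ for $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:gap}
For every game $G$, exactly one of the following holds:
\begin{enumerate}[label=(\arabic*)]
\item $\LR$ reduces to some winnable subgame of $G$;
\item every winnable subgame of $G$ reduces to the tetrahedron game $\Tet$.
\end{enumerate}
The second case holds if and only if $G$ is mirror-free.
\end{theorem}

\begin{proof}
The cases exclude each other because $\LR\not\leq\Tet$. A mirror subgame gives (1). If $G$ is mirror-free, then by Theorem~\ref{thm:fixedbox} no winnable subgame has a soluble obstruction. A group whose order is not divisible by four has a normal subgroup of odd order and index at most two. Groups of odd order are soluble by the Feit--Thompson theorem \cite{FT}, so every such group is soluble. Hence every obstruction of a winnable subgame has order divisible by four. Now (2) follows from Example~\ref{ex:tetrahedron} and Theorem~\ref{thm:criterion}.
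\end{proof}

\section{Concluding remarks}

The characterisation in \cite{GKR} separates the structurally solvable games from the rest. We have shown that the rest form a dense hierarchy, in which the position of a game is determined by the groups that block it. No finite collection of games has conventions that suffice for all games, and no structurally unsolvable game is easiest. Several questions remain open.

\begin{itemize}
\item Is every winnable mirror-free game structurally solvable? By Theorem~\ref{thm:fixedbox}, every obstruction of a counterexample would be insoluble. A positive answer would replace $\Tet$ by a structurally solvable game in Theorem~\ref{thm:gap}.
\item Do the degrees above that of $\LR$ form a lattice? Only groups of odd order distinguish these degrees, so the simple groups used in Theorem~\ref{thm:order} are not available.
\item Our reductions may apply a convention to highly abstract copies of a game, whereas Example~\ref{ex:tarski} applies it only to subgames. It would be interesting to know which reductions can be carried out with copies that have short descriptions.
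\end{itemize}

\end{document}
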